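# A rank estimator for the type of a conditional Pareto-Weibull-type tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the type $\tau(x)\in(0,1]$ of a conditional Pareto-Weibull-type tail can be recovered from the covariates and the ranks of the responses alone. Under a second order condition, this is possible if and only if an intercept function of the model is not constant. We construct a rank estimator and obtain its rate under regularity conditions. Given two reference points with different intercepts and heavier tails than $x$, it attains the minimax rate of the complete data, exactly if $\tau(x)<1$ and up to a power of $\ln n$ if $\tau(x)=1$. With only two groups, whose intercepts differ, the ranks lose exactly a factor $(\ln n)^{2\tau}$ in estimating the type $\tau<1$ of the lighter group.

**Key words and phrases:** Extremes, identifiability, local estimation, minimax rate, ranks.

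## 1 Introduction

Gardes *et al.* (2011) joined Weibull tails and Pareto-type tails in one family, indexed by a type $\tau\in[0,1]$ and a coefficient $\theta>0$. Goegebeur *et al.* (2015) let both parameters depend on a covariate, and estimated $\theta(x)$ from local log-excesses when $\tau(x)$ is known. Without covariates, El Methni *et al.* (2012) estimated $\tau$, and de Valk and Cai (2018) and Albert *et al.* (2020) estimated a closely related index. All these methods use the sizes of the largest observations. Here we ask what can be learned about $\tau(x)$ when the sizes are discarded, for instance because the response is recorded on an unknown increasing scale. For a single sample the answer is nothing. We show that with a covariate, even a binary one, the ranks can determine the type itself, and not merely compare types at different points.

The closest work concerns transformation models, in which an unknown increasing function of the response follows a location or location-scale regression; see Horowitz (1996) and Kloodt (2020). The ambiguity up to powers that we meet below is familiar from duration models (Ridder, 1990). These results assume an error independent of the covariate over its whole range. In our setting only the tail is specified, and its shape may change with the covariate. In extreme value theory, Einmahl *et al.* (2016) recover the relative frequency of extremes from ranks, but estimate the tail index from sizes. We know of no earlier rank estimator of the type.

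Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^q\times(0,\infty)$, and let $R_i$ be the rank of $Y_i$ among all the responses. The conditional survival function is continuous and, for large $y$,

$$\overline F(y;x)=\exp\left(-D^{\leftarrow}_{\tau(x)}(\ln H(y;x))\right),\qquad H^\leftarrow(t;x)=t^{\theta(x)}\ell(t;x), \tag{1}$$

where $D_\tau(y)=\int_1^yu^{\tau-1}du$, $H$ is increasing and $\ell$ is slowly varying. Throughout we suppose that $\tau(x)\in(0,1]$ and that $\ell(t;x)$ has a limit $\ell_\infty(x)\in(0,\infty)$. The value $\tau(x)=1$ gives Pareto-type tails. The value $0$ has to be excluded, because $\ln(1+Y)$ has the same ranks as $Y$ and is of type $0$. Put

$$\beta(x):=\frac{\theta(x)}{\tau(x)},\qquad a(x):=\ln\ell_\infty(x)-\beta(x),\qquad Q(s;x):=a(x)+\beta(x)s^{\tau(x)},$$

and $\Lambda(z;x):=-\ln\overline F(e^z;x)$. The model then reads

$$Q(\Lambda(z;x);x)=z+r(z;x),\qquad r(z;x)\to0\ \text{ as } z\to\infty. \tag{2}$$

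We call $a$ the *intercept*. It is not constant, for example, when $Y=\sigma(X)\varepsilon$ with $\varepsilon$ independent of $X$ and $\sigma$ not constant. For a lognormal response, $\tau(x)=1/2$ and $a(x)=\mathbb E(\ln Y|X=x)$. The model is called *exact* if $\ln Y=Q(E;X)$, with $E$ standard exponential and independent of $X$.

The second order condition of Goegebeur *et al.* (2015) requires that $\ln(\ell(\lambda t;x)/\ell(t;x))\sim b(t;x)D_{\rho(x)}(\lambda)$ uniformly in $\lambda\ge1$, with $|b|$ regularly varying of index $\rho(x)<0$. Since $D_{\rho(x)}$ is bounded, it forces $\ell$ to converge at rate $O(|b|)$. Hence it gives (2) with $r(z;x)=O(e^{-\eta z})$ for every $\eta<|\rho(x)|/\theta(x)$. We say that the remainder is *exponentially small* if such a bound holds for some $\eta=\eta(x)>0$.

Our estimator rests on eliminating $z$ from (2) at two points $x$ and $x'$. This shows that $\Lambda(z;x)^{\tau(x)}$ is nearly an affine function of $\Lambda(z;x')^{\tau(x')}$, a relation that does not involve the scale of the response. If $a(x)=a(x')$, it reveals only the ratio of the two exponents. Otherwise it reveals both.

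Fix $\underline\tau\in(0,1)$, $\alpha\in(0,1]$, $\nu\ge0$, $\eta>0$ and $K\ge2$. Let $B(x,h)$ be the closed ball for a distance $d$. We use the following conditions at a point $x$.

**Assumption $\mathcal S(x)$** *We have $\tau(x)\ge\underline\tau$, $1/K\le\beta(x)\le K$, $|a(x)|\le K$, and $\mathbb P(X\in B(x,h))\ge h^\nu/K$ for $0<h\le1/K$. For all $z\ge3K$ and all $u\in B(x,1/K)$ in the support of $X$,*

$$|\ln\Lambda(z;u)-\ln\Lambda(z;x)|\le K\,d(u,x)^\alpha\ln z .$$

**Assumption $\mathcal R(x)$** *For all $z\ge3K$, $|r(z;x)|\le Ke^{-\eta z}$.*

The case $\nu=q$ covers covariates with a positive density, and $\nu=0$ covers discrete ones. The displayed inequality holds for large $K$ if $\tau$, $\beta$, $a$ and $r(z;\cdot)$ are bounded and $\alpha$-Hölder near $x$, uniformly in $z$.

Write $L:=\ln n$, $\mu:=2+\nu/\alpha$ and $\mathcal M:=\mathbb N\cap[(\ln L)^2,L]$. For $m\in\mathcal M$ and $0<w\le1/10$, set

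$$h:=e^{-m/\alpha},\qquad s:=L-\mu m-2\ln L,\qquad s_i:=s\,(1-(6-i)w),\quad i=1,\dots,6 .$$

Let $\exp(-\widehat\Lambda(z;x))$ be the proportion of responses exceeding $e^z$ among those with covariate in $B(x,h)$. For a pair $(x,x')$, define the random thresholds

$$\widehat z_i:=\inf\{z:\max(\widehat\Lambda(z;x),\widehat\Lambda(z;x'))\ge s_i\},$$

and put $\widehat\Lambda_i:=\widehat\Lambda(\widehat z_i;x)$ and $\widehat\Lambda'_i:=\widehat\Lambda(\widehat z_i;x')$. These twelve numbers are functions of $(X_i,R_i)_{i\le n}$. The departure from an affine relation is measured by

$$M(t,t'):=\max_{1\le j\le3}S_j(t,t')-\min_{1\le j\le3}S_j(t,t'),\qquad S_j(t,t'):=\ln\frac{\widehat\Lambda_{2j}^{\,t}-\widehat\Lambda_{2j-1}^{\,t}}{(\widehat\Lambda'_{2j})^{t'}-(\widehat\Lambda'_{2j-1})^{t'}}.$$

Let $\widehat t_{m,w}$ be the first coordinate of a minimiser of $M$ over $[\underline\tau,1]^2$. Ties are broken lexicographically, and undefined estimates are set to $1$.

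To tune the estimator we take $w=1/m$ and follow Lepski (1990). With $\sigma_m:=L^6e^{-m}$, the estimate *selected* from a family $(t_m)_{m\in\mathcal M}$ is $t_{\widehat m}$, where

$$\widehat m:=\max\{m\in\mathcal M:\ |t_m-t_{m'}|\le2\sigma_{m'}\ \text{for all } m'\in\mathcal M,\ m'\le m\}.$$

This gives two rank estimators.

- With one reference point $x'$, $\widehat\tau(x;x')$ is selected from $(\widehat t_{m,1/m})$.
- With two reference points $x_1,x_2$, we form $M$ for the pair $(x,x_1)$ with $w=1/m$, and let $\check t_m$ minimise $M(\cdot,\widehat\tau(x_1;x_2))$ over $[\underline\tau,1]$. Then $\check\tau(x;x_1,x_2)$ is selected from $(\check t_m)$.

Both require $\underline\tau$, $\alpha$, $\nu$ and the reference points, but neither $K$ nor $\eta$. The tuning constants are chosen for the asymptotic analysis, not for small samples.

## 2 Asymptotic properties

We first determine what an unlimited number of ranks can reveal. Two models are called *rank equivalent* if they give the same distribution to $(X_i,R_i)_{i\le n}$ for every $n$.

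**Theorem 1** *Consider two rank equivalent models satisfying (2), the second being marked by tildes.*

*(i) There is a constant $\kappa>0$ such that $\widetilde\tau(X)=\kappa\tau(X)$ almost surely.*

*(ii) Suppose that $a(X)$ is not almost surely constant. Then $\kappa\le1$. If moreover $\widetilde a(X)$ is not almost surely constant, or $\widetilde r$ is exponentially small, then $\kappa=1$ and $\widetilde\theta(X)/\theta(X)$ is almost surely constant.*

*Conversely, if $a(X)$ is almost surely constant, every $\kappa\in(0,1)$ occurs for some rank equivalent model satisfying (2), and $\widetilde r$ can be taken exponentially small when $r$ is.*

Thus, among models with exponentially small remainders, the ranks determine the function $\tau$ if and only if the intercept is not constant.

**Proof:** Let $F_Y$ be the marginal distribution function of $Y$, and $V:=F_Y(Y)$. Since $R_1/n\to F_Y(Y_1)$ almost surely, $(X,V)$ has the same law in both models. For $v\in(0,1)$, put $z:=\ln F_Y^\leftarrow(v)$ and define $\widetilde z$ likewise. Conditioning the event $\{V\ge v\}$ on $X$ gives $\Lambda(z;x)=\widetilde\Lambda(\widetilde z;x)$ for all rational $v$ and all $x$ in a set of probability one. As $v\to1$, both $z$ and $\widetilde z$ tend to infinity. By (2),

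$$\widetilde z=\widetilde a(x)-\widetilde r(\widetilde z;x)+G(x)\,(z-a(x)+r(z;x))^{\kappa(x)},$$

where $\kappa(x):=\widetilde\tau(x)/\tau(x)$ and $G(x):=\widetilde\beta(x)\beta(x)^{-\kappa(x)}$. In particular $\widetilde z\sim G(x)z^{\kappa(x)}$. Since $z$ and $\widetilde z$ do not depend on $x$, neither do $\kappa$ and $G$. This proves (i).

Now take $x,x'$ in the same set with $a(x)\ne a(x')$. Subtracting the two identities yields

$$\widetilde a(x)-\widetilde a(x')-\widetilde r(\widetilde z;x)+\widetilde r(\widetilde z;x')\sim G\kappa\,(a(x)-a(x'))\,z^{\kappa-1}. \tag{3}$$

The left side is bounded, so $\kappa\le1$. If $\widetilde a$ is not constant either, symmetry gives $\kappa=1$. If $\kappa<1$, then (3) forces $\widetilde a(x)=\widetilde a(x')$, and the difference of the two remainders is of exact order $\widetilde z^{\,1-1/\kappa}$. This is impossible when $\widetilde r$ is exponentially small. When $\kappa=1$ we have $\widetilde\theta=G\theta$.

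For the converse, let $a\equiv a_0$ and $\ln\widetilde Y:=g(\ln Y)$, where $g$ is an increasing bijection of $\mathbb R$ with $g(z)=(z-a_0)^\kappa$ for $z\ge a_0+1$. The ranks are unchanged. At $\widetilde z=g(z)$,

$$\beta^\kappa\widetilde\Lambda(\widetilde z;x)^{\kappa\tau}=(z-a_0+r(z;x))^\kappa=\widetilde z+O(|r(z;x)|).$$

This is (2) with $\widetilde\tau=\kappa\tau$, and the last assertion follows because $\widetilde z\le z$ for large $z$. ∎

Consistency needs no rate for the remainder, so the next result also covers lognormal responses.

**Theorem 2** *Assume (2), $\mathcal S(x)$, $\mathcal S(x')$ and $a(x)\ne a(x')$. If $w\in(0,1/10]$ is fixed and $m\in\mathcal M$ satisfies $m=o(L)$, then $\widehat t_{m,w}\to\tau(x)$ almost surely.*

**Proof:** We have $s\sim L$. Hence, in Lemma 2 of the Appendix, $Z\to\infty$ and $\epsilon\to0$. The result follows from part (a) of that lemma, Lemma 1 and the Borel–Cantelli lemma. ∎

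We turn to rates, over two classes of models satisfying (2).

- $\mathcal P_1$: Assumptions $\mathcal S$ and $\mathcal R$ hold at $x$ and $x'$, and $|a(x)-a(x')|\ge1/K$.
- $\mathcal P_2$: Assumptions $\mathcal S$ and $\mathcal R$ hold at $x$, $x_1$ and $x_2$, $|a(x_1)-a(x_2)|\ge1/K$, and both $x_j$ are *heavier* than $x$. By this we mean that either $\tau(x_j)\ge\tau(x)+1/K$, or $\tau(x_j)\ge\tau(x)$ and $\beta(x_j)\ge\beta(x)+1/K$.

For large $n$, let $z_n(u)$ be the unique solution of

$$z=Q(L-\mu\eta z;u).$$

Denote by $\zeta_n$ and $\tau_*$ the minima of $z_n(u)$ and $\tau(u)$ over the two or three points that define the class, and put $\lambda_n:=L^{\tau_*-1}\ln L$. Then $\zeta_n\asymp L^{\tau_*}$. The factor $e^{\lambda_n}$ tends to $1$ if $\tau_*<1$, and equals $L$ if $\tau_*=1$. Below, $c$ and $C$ are positive constants that depend only on the constants of the class and may change from line to line.

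**Theorem 3** *For $n$ large enough, uniformly over the class, the following bounds hold with probability at least $1-n^{-2}$.*

*(i) In $\mathcal P_1$, $\quad|\widehat\tau(x;x')-\tau(x)|\le C\,\zeta_n^3\,e^{-\eta\zeta_n+C\lambda_n}$.*

*(ii) In $\mathcal P_2$, we have $\zeta_n=z_n(x)$ and $\quad|\check\tau(x;x_1,x_2)-\tau(x)|\le C\,\zeta_n\,e^{-\eta\zeta_n+C\lambda_n}$.*

For $\tau(x)<1$, the rate in (ii) is $\exp(-(\eta\beta(x)+o(1))L^{\tau(x)})$, faster than any power of $1/\ln n$. For $\tau(x)=1$, it is $n^{-\eta\theta(x)/(1+\mu\eta\theta(x))}$ up to logarithms. When $\nu=0$, this is the exponent found by Hall and Welsh (1984) for the tail index.

**Proof:** We work on the event of Lemma 1 and write $\zeta:=\zeta_n$.

(i) Let $Q_*:=\min(Q(\cdot;x),Q(\cdot;x'))$ and $s^*:=L-\mu\eta\zeta$, so that $\zeta=Q_*(s^*)$. Since $Q_*$ grows at most linearly, $s^*\asymp L$. At arguments of order $L$ we have $Q_*\asymp\zeta\asymp L^{\tau_*}$ and, almost everywhere, $Q_*'\asymp\zeta/L$.

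Consider $m\in\mathcal M$ with $m\le\eta\zeta+6\ln L$, and $w=1/m$. Then $s^*-C\ln L\le s\le L$. In the notation of Lemma 2, it follows that $Z\asymp\zeta$ and $Q_*(s_1)\ge\zeta-C\lambda_n-C\zeta/m$. Assumption $\mathcal R$ now gives, for some constant $C_1$,

$$\epsilon\le L^2e^{-m}+C\exp(-\eta\zeta+C_1\lambda_n+C_1\zeta/m). \tag{4}$$

Thus $\epsilon\to0$ uniformly in $m$, while $wZ\ge c$. Since $m\le\min(L,C\zeta)$, Lemma 2(a) yields

$$|\widehat t_{m,1/m}-\tau(x)|\le\tfrac12\sigma_m+C\pi_ne^{C_1\zeta/m},\qquad\pi_n:=\zeta^3e^{-\eta\zeta+C_1\lambda_n}. \tag{5}$$

Let $C_2\ge1$, and let $m^*$ be the largest integer with $\sigma_{m^*}\ge C_2\pi_n$. Then $m^*=\eta\zeta+O(\ln L)$ and $m^*\le\eta\zeta+6\ln L$. As $\eta\zeta\le L/2$, we have $m^*\in\mathcal M$. For $m\in\mathcal M$ with $m\le m^*$,

$$m+C_1\zeta/m\le m^*+4C_1/\eta .$$

This is immediate if $m\ge\eta\zeta/4$. Otherwise both terms on the left are below $\eta\zeta/4$, because $m\ge(\ln L)^2$. Consequently

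$$\pi_ne^{C_1\zeta/m}\le C_2^{-1}e^{4C_1/\eta}\sigma_m .$$

For $C_2$ large enough, (5) therefore gives $|\widehat t_{m,1/m}-\tau(x)|\le\sigma_m$ for all these $m$. Hence $\widehat m\ge m^*$, and

$$|\widehat\tau(x;x')-\tau(x)|\le3\sigma_{m^*}\le3eC_2\pi_n .$$

(ii) Put $s^*:=L-\mu\eta z_n(x)\asymp L$. Since $x_j$ is heavier than $x$, there is $c'>0$ with $Q(\cdot;x_j)\ge(1+c')Q(\cdot;x)$ at arguments of order $L$. Also $z_n(x)\le Cs^*$. So, for a small $c>0$,

$$Q\big(L-\mu\eta(1+c)z_n(x);x_j\big)\ge(1+c')\,Q\big((1-Cc)s^*;x\big)\ge(1+c)z_n(x).$$

This shows that $z_n(x_j)\ge(1+c)z_n(x)$, and in particular $\zeta=z_n(x)$. Part (i), applied to $(x_1,x_2)$, gives

$$|\widehat\tau(x_1;x_2)-\tau(x_1)|\le L^Ce^{-\eta(1+c)\zeta}\le e^{-\eta\zeta}.$$

The bound (4) holds for the pair $(x,x_1)$. By Lemma 2(b), $\check t_m$ satisfies (5) with $\zeta^3$ replaced by $\zeta$ in $\pi_n$. The selection argument is unchanged. ∎

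Our last theorem shows that both rates are optimal. The first part allows estimators that see the responses themselves. We call a model *interior* to its class if all the constraints on $\tau,\beta,a$ that involve $K$ or $\underline\tau$ are strict.

**Theorem 4** *Let $P_0$ be an exact model, and compute $\zeta_n$ and $\lambda_n$ under $P_0$.*

*(i) Suppose that $P_0$ is interior to $\mathcal P_2$, that $\tau,\beta,a$ are constant on $B(x,1/K)$, and that $\mathbb P(X\in B(x,h))\le Kh^\nu$ for small $h$. There are models $P_n$, in $\mathcal P_2$ for large $n$, such that every estimator $T_n$ based on $(X_i,Y_i)_{i\le n}$ satisfies*

$$\liminf_{n\to\infty}\max_{P\in\{P_0,P_n\}}P\left(|T_n-\tau(x)|\ge c\,\zeta_n\,e^{-\eta\zeta_n-C\lambda_n}\right)\ge\tfrac12 .$$

*(ii) Suppose that $\nu=0$, that $X$ equals $x$ or $x'$ with probability $1/2$ each, that $d(x,x')>1/K$, and that $P_0$ is interior to $\mathcal P_1$. There are models $P_n$, in $\mathcal P_1$ for large $n$, such that every estimator $T_n$ based on $(X_i,R_i)_{i\le n}$ satisfies*

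$$\liminf_{n\to\infty}\max_{P\in\{P_0,P_n\}}P\left(|T_n-\tau(x)|\ge c\,\zeta_n^3\,e^{-\eta\zeta_n-C\lambda_n}\right)\ge\tfrac12 .$$

*In both cases, computing $\zeta_n$ and $\lambda_n$ under $P_n$ changes them by $o(1)$.*

**Proof:** As in Hall and Welsh (1984), we alter the model far in the tail and compare two hypotheses. By Pinsker's inequality, it is enough to separate the values of $\tau(x)$ by twice the stated amount while the Kullback–Leibler divergence between the laws of the data tends to zero.

Let $Q_*:=Q(\cdot;x)$ in (i), and $Q_*:=\min(Q(\cdot;x),Q(\cdot;x'))$ in (ii). Define $z^+$ and $s^+$ by

$$z^+=Q_*(s^+),\qquad s^+=L+(3\mu+1)\ln L-\mu\eta z^+ .$$

Then $0\le z^+-\zeta_n\le C\lambda_n$, $z^+\le CL$, and

$$n\,e^{-s^+}e^{-\mu\eta z^+}=L^{-3\mu-1}. \tag{6}$$

We use the maps $f_{a,\Delta}$ of Lemma 3, with $\Delta$ smaller than any power of $1/L$. By Lemma 3(a), they change $\tau,\beta,a$ by $O(L\Delta)$ and do not increase $\tau$. Hence the constraints on these parameters are preserved. Moreover, $Q$ changes by $o(1)$ uniformly on $[1,L]$. Since $z\mapsto z-Q(L-\mu\eta z;u)$ has slope at least one, the final assertion of the theorem follows.

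(i) Write $\tau,\beta,a$ for the values at $x$. With $c_0$ small, put

$$\Delta:=c_0z^+e^{-\eta z^+},\qquad h^\alpha:=L\Delta,\qquad\Delta(u):=\Delta\,\big(1-(d(u,x)/h)^\alpha\big)_+ .$$

To obtain $P_n$, replace $\ln Y$ by $f_{a,\Delta(X)}(\ln Y)$ whenever $X\in B(x,h)$ and $\ln Y>z^+$. The type at $x$ becomes $(1-\Delta)\tau$, which gives the required separation.

We check that $P_n\in\mathcal P_2$. The remainder at $x$ is $f_{a,\Delta}(z)-z$ for $3K\le z\le z^+$, and zero beyond $z^+$. By Lemma 3(b), $\mathcal R(x)$ holds if $c_0$ is small. For $u\in B(x,1/K)$, the function $\Lambda(z;u)$ is unchanged when $z\le z^+$. When $z>z^+$ it satisfies

$$\tau\ln\Lambda(z;u)=\ln\frac{z^+-a}{\beta}+\frac1\kappa\ln\left(1+\kappa\,\frac{z-z^+}{z^+-a}\right),\qquad\kappa:=1-\Delta(u).$$

The derivative of the right side in $\kappa$ is $O(\ln z)$, and $|\Delta(u)-\Delta(x)|\le d(u,x)^\alpha/L$. So $\mathcal S(x)$ holds for large $n$. The parameters at $x_j$ differ from those at $x$, so $d(x,x_j)>1/K$. Hence the balls $B(x_j,1/K)$ are eventually unaffected.

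By Lemma 3(d), Lemma 4 and (6), the divergence between the two samples is at most

$$Cnh^\nu\Delta^2e^{-s^+}=CL^{\nu/\alpha}\,n\Delta^\mu e^{-s^+}\le CL^{-\mu-1}\longrightarrow0 .$$

(ii) Here $\mu=2$. Both types will be changed by the same order, so we may name the groups in such a way that $Q_*(s^+)=Q(s^+;x')$. Put $\delta:=c_0(z^+)^2e^{-\eta z^+}$ and

$$\Delta_1:=\delta(z^+-a(x)),\qquad\Delta_2:=\delta(z^+-a(x')),\qquad f_1:=f_{a(x),\Delta_1},\qquad f_2:=f_{a(x'),\Delta_2}.$$

We proceed in two steps. First, obtain $P_n^*$ from $P_0$ by replacing $\ln Y$ with $f_1^{-1}(f_2(\ln Y))$ whenever $X=x'$ and $\ln Y>z^+$. Second, obtain $P_n$ from $P_n^*$ by applying to every log-response the map $g$ that equals $f_1$ on $[3K,\infty)$ and continues with slope one below $3K$. The ranks have the same law under $P_n^*$ and $P_n$.

Under $P_n$, the types are $(1-\Delta_1)\tau(x)$ and $(1-\Delta_2)\tau(x')$, which gives the required separation. Since $g(z)\le z$, any level $g(z)\ge3K$ comes from some $z\ge3K$. At such a level the remainder at $x$ is zero. The remainder at $x'$ is $f_2(z)-f_1(z)$ if $z\le z^+$, and zero otherwise. By Lemma 3(c), it is bounded by $Cc_0e^{-\eta z}\le Cc_0e^{-\eta g(z)}$. The smoothness condition is void for this design, so $P_n\in\mathcal P_1$ if $c_0$ is small.

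It remains to compare $P_0$ with $P_n^*$. For $z\ge z^+$, let $\phi:=f_2^{-1}\circ f_1$ and $t:=(z-a(x'))/(z^+-a(x'))$. For large $n$ we have $(z-a(x))/(z^+-a(x))\le t^2$, so Lemma 3(d) gives

$$-2\Delta_1\ln t\le\ln\phi'(z)\le2\Delta_2\ln t .$$

By Lemma 4 and (6), the divergence between the samples is at most $Cn(\Delta_1+\Delta_2)^2e^{-s^+}\le CL^{-1}$. The divergence between the ranked samples is no larger. ∎

Theorems 3(ii) and 4(i) show that in $\mathcal P_2$, for $\tau(x)<1$, discarding the responses costs at most a constant factor.

With two groups there is a real loss. Suppose that the responses are observed. In the definition of $\check t_m$, use the thresholds of the ball at $x$ alone, replace $\widehat\Lambda_i'$ by $\widehat z_i$, and take $t'=1$. The proof of Lemma 2(b) applies with $(\tau',\beta',a')=(1,1,0)$, so the selected estimate satisfies the bound of Theorem 3(ii) without any reference point. The construction in Theorem 4(i), applied to the group $x$, shows that this rate is optimal. If $x$ is the lighter group and $\tau(x)<1$, the optimal rate from ranks, given by Theorems 3(i) and 4(ii), is therefore slower by exactly $\zeta_n^2\asymp(\ln n)^{2\tau(x)}$. For type $1$, our upper and lower bounds differ by a power of $\ln n$, which we have not determined.

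## Appendix

In Lemmas 1 and 2, the constants and the required size of $n$ are uniform when Assumption $\mathcal R$ holds at the points concerned. Otherwise they may depend on the model.

**Lemma 1** *Assume (2) and $\mathcal S$ at each of at most three points. For large $n$, with probability at least $1-n^{-2}$,*

$$|\widehat\Lambda(z;x)-\Lambda(z;x)|\le L^2e^{-m}$$

*for each of these points $x$, all $m\in\mathcal M$, and all $z\ge3K$ with $\Lambda(z;x)\le s+1$.*

**Proof:** We may suppose that $s\ge-1$. For the values of $z$ considered, $\Lambda(z;x)\le L$, and $z\le CL$ by (2). Assumption $\mathcal S(x)$ then gives

$$|\Lambda(z;u)-\Lambda(z;x)|\le Ce^{-m}L\ln L=o(1)$$

for $u\in B(x,h)$ in the support of $X$. Let $\overline F_h$ be the survival function of $Y$ given $X\in B(x,h)$. The same bound holds for $|-\ln\overline F_h(e^z)-\Lambda(z;x)|$. In particular, $\overline F_h(e^z)\ge e^{-s-2}$.

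The number $N$ of covariates in the ball is binomial with mean at least $nh^\nu/K=L^2e^{s+2m}/K$. So it exceeds half of this quantity, except with probability $e^{-cL^2}$. Given $N=p$, the responses in the ball are independent with survival function $\overline F_h$ (Stupfler, 2013, Lemma 2).

If $\Gamma_p$ is the empirical distribution function of $p$ uniform variables, then $\Gamma_p(t)/t$ is a reverse martingale (see Shorack and Wellner, 1986). Doob's inequality and the binomial Chernoff bounds therefore give

$$\mathbb P\Big(\sup_{t_0\le t\le1}|\Gamma_p(t)/t-1|>\lambda\Big)\le2\exp(-pt_0\lambda^2/3),\qquad0<\lambda<1 .$$

With $t_0=e^{-s-2}$ and $\lambda=e^{-m}$, the right side is at most $2e^{-cL^2}$. Outside these exceptional events, $|\widehat\Lambda(z;x)+\ln\overline F_h(e^z)|\le2e^{-m}$. A union bound over $m$ and the points completes the proof. ∎

**Lemma 2** *Assume (2), $\mathcal S(x)$ and $\mathcal S(x')$, and let $m\in\mathcal M$ be such that $s\ge cL$. Put $Q_*:=\min(Q(\cdot;x),Q(\cdot;x'))$, $Z:=Q_*(s)$ and*

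$$\epsilon:=L^2e^{-m}+\sup_{z\ge Q_*(s_1)-1}\max(|r(z;x)|,|r(z;x')|).$$

*If $\epsilon/(wZ)\to0$, then for large $n$ the following hold on the event of Lemma 1.*

*(a) $|a(x)-a(x')|\,|\widehat t_{m,w}-\tau(x)|\le C\epsilon/w^3$.*

*(b) For every $t'\in[\underline\tau,1]$, any minimiser $t$ of $M(\cdot,t')$ over $[\underline\tau,1]$ satisfies*

$$|t-\tau(x)|\le C\left(|t'-\tau(x')|+\frac{\epsilon}{w^2Z}\right).$$

**Proof:** Write $\tau,\beta,a$ and $\tau',\beta',a'$ for the parameters at $x$ and $x'$. Put $\delta:=L^2e^{-m}=o(1)$ and $\Lambda_*:=\max(\Lambda(\cdot;x),\Lambda(\cdot;x'))$.

We begin by locating the thresholds. Apply Lemma 1 at $3K$ and at a point where the continuous function $\Lambda_*$ equals $s_i+\delta$. This shows that $\widehat z_i>3K$ and $\Lambda_*(\widehat z_i)\le s_i+\delta$. So Lemma 1 also applies at $\widehat z_i$, and gives $\Lambda_*(\widehat z_i)\ge s_i-\delta$. In particular $\widehat z_i\to\infty$. The functions $Q(\cdot;x)$ and $Q(\cdot;x')$ are $K$-Lipschitz on $[1,\infty)$. Hence (2) gives first $\widehat z_i=Q_*(s_i)+o(1)$, and then

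$$\widehat z_i=Q_*(s_i)+O(\epsilon),\qquad\beta\widehat\Lambda_i^{\,\tau}=\widehat z_i-a+O(\epsilon),\qquad\beta'(\widehat\Lambda_i')^{\tau'}=\widehat z_i-a'+O(\epsilon). \tag{7}$$

On $[s/2,s]$ we have $Q_*\asymp Z$ and $Q_*'\asymp Z/s$ almost everywhere. Therefore $\widehat z_i\asymp Z$ and $\widehat z_{i+1}-\widehat z_i\asymp wZ$.

Next we expand the criterion. Put $\kappa:=t/\tau$ and $\kappa':=t'/\tau'$, both in $[\underline\tau,1/\underline\tau]$, and let $I_j:=[\widehat z_{2j-1},\widehat z_{2j}]$. By (7),

$$\widehat\Lambda_{2j}^{\,t}-\widehat\Lambda_{2j-1}^{\,t}=\kappa\beta^{-\kappa}\int_{I_j}(z-a)^{\kappa-1}dz\;\Big(1+O\Big(\frac\epsilon{wZ}\Big)\Big),$$

and similarly at $x'$. Cauchy's mean value theorem provides points $\xi_j\in I_j$ such that, up to a term that does not depend on $j$,

$$S_j(t,t')=(\kappa-1)\ln(\xi_j-a)-(\kappa'-1)\ln(\xi_j-a')+O\Big(\frac\epsilon{wZ}\Big).$$

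Set $y_j:=\ln(\xi_j-a)$ and

$$\chi(y):=\ln(e^y+a-a'),\qquad\psi(y):=(\kappa-1)y-(\kappa'-1)\chi(y).$$

Then, uniformly in $(t,t')$,

$$M(t,t')=\Omega+O\Big(\frac\epsilon{wZ}\Big),\qquad\Omega:=\max_j\psi(y_j)-\min_j\psi(y_j). \tag{8}$$

The intervals $I_j$ are separated by gaps of order $wZ$, so $y_{j+1}-y_j\asymp w$. On $[y_1,y_3]$ we have $1/2\le\chi'\le2$ and

$$|\chi''(y)|=\frac{|a-a'|\,e^y}{(e^y+a-a')^2}\ge c\,\frac{|a-a'|}Z .$$

(a) At $(\tau,\tau')$ the function $\psi$ vanishes. By (8), a minimiser of $M$ therefore has $\Omega\le C\epsilon/(wZ)$. The second divided difference of $\psi$ at $y_1,y_2,y_3$ is at most $C\Omega/w^2$ in absolute value. It also equals $-(\kappa'-1)\chi''(y)/2$ for some $y\in[y_1,y_3]$. Hence $|a-a'|\,|\kappa'-1|\le C\epsilon/w^3$. Exchanging the roles of $x$ and $x'$ gives the same bound for $\kappa$.

(b) By (8), $M(\tau,t')\le Cw|\kappa'-1|+C\epsilon/(wZ)$. So $\Omega$ obeys the same bound at a minimiser of $M(\cdot,t')$. The first divided difference of $\psi$ at $y_1,y_3$ gives $|\kappa-1|\le2|\kappa'-1|+C\Omega/w$, and the claim follows. ∎

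**Lemma 3** *Let $|a|\le K$, $z^+\to\infty$, $W:=z^+-a$, and $\Delta\ge0$ with $\Delta\ln z^+\to0$. For $z\ge a$, define*

$$f_{a,\Delta}(z):=z^++\int_{z^+}^z\Big(\frac{v-a}W\Big)^{-\Delta}dv .$$

*The following hold eventually.*

*(a) $f_{a,\Delta}(a+\beta s^\tau)=a-\dfrac{W\Delta}{1-\Delta}+\dfrac{W^\Delta\beta^{1-\Delta}}{1-\Delta}\,s^{(1-\Delta)\tau}$ for all $s\ge0$.*

*(b) For $3K\le z\le z^+$, $\quad0\le z-f_{a,\Delta}(z)\le C\Delta(z^+)^{-1}e^{\eta(z^+-z)}$.*

*(c) If $\Delta=\delta(z^+-a)$ and $\Delta'=\delta(z^+-a')$ with $|a'|\le K$, then on the same range*

$$|f_{a,\Delta}(z)-f_{a',\Delta'}(z)|\le C\delta(z^+)^{-2}e^{\eta(z^+-z)} .$$

*(d) For $z\ge z^+$ and $t:=(z-a)/W$, we have $z^+\le f_{a,\Delta}(z)\le z$, $f'_{a,\Delta}(z)=t^{-\Delta}$ and $1\le(f_{a,\Delta}^{-1})'(z)\le t^{2\Delta}$.*

**Proof:** Part (a) follows by integration. Part (d) follows from the definition and the formula

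$$(f_{a,\Delta}^{-1})'(z)=(1+(1-\Delta)(t-1))^{\Delta/(1-\Delta)}.$$

For $3K\le v\le z^+$, put $y:=z^+-v$ and $p:=y/(W-y)$. Since $W-y\ge1$, we have $p\le y$, and thus

$$p=\frac{y(1+p)}W\le\frac{y(1+y)}W .$$

Moreover, $\ln f_{a,\Delta}'(v)=\Delta\ln(1+p)\in[0,1]$. Hence $0\le f'_{a,\Delta}(v)-1\le2\Delta y(1+y)/W$.

For fixed $y$, the derivative of $W\ln(1+p)$ in $W$ is $\ln(1+p)-p$, which is at most $p^2/2$ in absolute value. In the setting of (c), this gives

$$|f'_{a,\Delta}(v)-f'_{a',\Delta'}(v)|\le C\delta\,y^2(1+y)^2(z^+)^{-2}.$$

Integrating these two bounds from $z$ to $z^+$ and using $(1+y)^5\le Ce^{\eta y}$ proves (b) and (c). ∎

**Lemma 4** *Let $U:=a+\beta E^\tau$ with $\beta>0$ and $\tau\in(0,1]$, and let $z^+:=a+\beta(s^+)^\tau$ with $s^+\ge1$. Let $\phi$ be the identity below $z^+$ and an increasing, continuously differentiable bijection of $[z^+,\infty)$. Suppose that, for some $\Delta\le1$,*

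$$|\ln\phi'(z)|\le\Delta\ln t,\qquad t:=\frac{z-a}{z^+-a}\ge1 .$$

*Then the Kullback–Leibler divergence of the law of $U$ with respect to that of $\phi^{-1}(U)$ is at most $C\Delta^2e^{-s^+}$.*

**Proof:** The ratio of the hazard rate of $\phi^{-1}(U)$ to that of $U$ equals $1$ below $z^+$. Above $z^+$ it equals

$$\varrho(z)=\phi'(z)\Big(\frac{\phi(z)-a}{z-a}\Big)^{1/\tau-1}.$$

The fraction in parentheses is a weighted average of $1$ and of the values of $\phi'$ on $[z^+,z]$. It therefore lies in $[t^{-\Delta},t^\Delta]$. Hence $|\ln\varrho(U)|\le\Delta\ln(E/s^+)$ on $\{E>s^+\}$.

The log-likelihood ratio is $-\ln\varrho(U)$ plus the difference of the cumulative hazards at $U$. By Fubini's theorem, this difference has mean $\mathbb E[\varrho(U)-1]$. Using $e^v-1-v\le v^2e^{|v|}/2$, we find that the divergence is

$$\mathbb E[\varrho(U)-1-\ln\varrho(U)]\le\Delta^2\,\mathbb E\big[(E/s^+)^3\,\mathbb 1_{\{E>s^+\}}\big]\le C\Delta^2e^{-s^+}.$$

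∎

## References

[1] Albert, C., Dutfoy, A., Gardes, L., Girard, S., 2020. An extreme quantile estimator for the log-generalized Weibull-tail model. Econom. Stat. 13, 137–174.

[2] de Valk, C., Cai, J.-J., 2018. A high quantile estimator based on the log-generalized Weibull tail limit. Econom. Stat. 6, 107–128.

[3] Einmahl, J.H.J., de Haan, L., Zhou, C., 2016. Statistics of heteroscedastic extremes. J. R. Stat. Soc. Ser. B 78, 31–51.

[4] El Methni, J., Gardes, L., Girard, S., Guillou, A., 2012. Estimation of extreme quantiles from heavy and light tailed distributions. J. Statist. Plann. Inference 142, 2735–2747.

[5] Gardes, L., Girard, S., Guillou, A., 2011. Weibull tail-distributions revisited: A new look at some tail estimators. J. Statist. Plann. Inference 141, 429–444.

[6] Goegebeur, Y., Guillou, A., Osmann, M., 2015. An estimator for the tail index of an integrated conditional Pareto-Weibull-type model. Statist. Probab. Lett. 103, 8–16.

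[7] Hall, P., Welsh, A.H., 1984. Best attainable rates of convergence for estimates of parameters of regular variation. Ann. Statist. 12, 1079–1084.

[8] Horowitz, J.L., 1996. Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. Econometrica 64, 103–137.

[9] Kloodt, N., 2020. Identification in a fully nonparametric transformation model with heteroscedasticity. arXiv:2003.05683.

[10] Lepski, O.V., 1990. On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. 35, 454–466.

[11] Ridder, G., 1990. The non-parametric identification of generalized accelerated failure-time models. Rev. Econom. Stud. 57, 167–181.

[12] Shorack, G.R., Wellner, J.A., 1986. Empirical Processes with Applications to Statistics. Wiley, New York.

[13] Stupfler, G., 2013. A moment estimator for the conditional extreme value index. Electron. J. Stat. 7, 2298–2343.
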